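# Return distributions with coherent CoVaR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider CoVaR conditioned on a portfolio being exactly at its value-at-risk. For three or more assets, we determine all regular return distributions under which it is coherent for every stress portfolio and all significance levels below 1/2. These distributions are generated by nested families of ellipsoids, whose centres and shapes may vary. Under each of them CoVaR is given by the Gaussian formula with level-dependent parameters, so the mean–CoVaR problem is solved in closed form. We give skewed examples, and models in which coherence is impossible.

## 1. Introduction

In which markets does diversification never increase the risk measured in a crisis? Let $R=(R_1,\dots,R_n)^{\mathrm T}$ be the vector of asset returns, $\mu$ its mean, and $x\cdot R$ the return on a portfolio $x\in\mathbb R^n$. In the model of Markowitz (1952) risk is measured by standard deviation, which is convex in $x$ whatever the law of $R$. Zalewska (2017, 2018) replaced it by the $\mathrm{CoVaR}^=$ of Adrian and Brunnermeier (2016). This is the value-at-risk of $x\cdot R$ given that a stress portfolio $y$ loses exactly its own value-at-risk. For $y=e_1$ she studied the problem

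$$
\begin{cases}\mathrm{CoVaR}^=_{\alpha,\beta}(x\mid y)\to\min\\ x\cdot\mu=E\\ x_1+\dots+x_n=1.\end{cases}\tag{1}
$$

If $R\sim\mathcal N(m,\Sigma)$, then

$$
\mathrm{CoVaR}^=_{\alpha,\beta}(x\mid y)=-x\cdot m+a\,x\cdot q+b\sqrt{x^{\mathrm T}(\Sigma-qq^{\mathrm T})x},\qquad q=\frac{\Sigma y}{\sqrt{y^{\mathrm T}\Sigma y}},\tag{2}
$$

with $a=-\Phi^{-1}(\alpha)$ and $b=-\Phi^{-1}(\beta)$. From this formula she obtained convexity, a solvability condition, and a critical set consisting of two rays. She then asked what remains when normality is dropped.

Formula (2) extends to elliptical laws with other constants $a,b$, because their conditional laws are elliptical. To our knowledge, neither a converse nor a coherent non-elliptical model has been published for $n\ge3$.

Our main result is that, among regular laws, **convexity forces formula (2)**. It does not force ellipticity. We identify the exact class of laws, which allows skewness and correlations that change in the tails. After recalling what is known for VaR, we state the results and illustrate them by examples. The proofs are in the Appendix.

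## 2. Risk measured by VaR

Let $\mathrm{VaR}_\beta(X)$ be minus the upper $\beta$-quantile of $X$. Of the coherence axioms of Artzner et al. (1999), it can violate only subadditivity. On linear portfolios, subadditivity is the same as convexity in $x$.

Convexity holds for all $\beta<1/2$ under elliptical laws (Embrechts et al., 2002), symmetric log-concave laws (Bobkov, 2010), and i.i.d. symmetric stable returns of index above one (Ibragimov, 2009). Geometrically, it expresses the existence of convex floating bodies; see Nagy et al. (2019), and Giorgi and McNeil (2014) for skewed models. These examples are so varied that coherence of VaR implies no particular formula. Subadditivity at every level in $(0,1)$, on the other hand, leaves only comonotone risks in the integrable case (Imamura and Kato, 2026; Chen et al., 2026).

## 3. Risk measured by $\mathrm{CoVaR}^=$

Throughout, $n\ge3$. We call $R$ **regular** if it has a density $f\in C^4(\mathbb R^n)$, the set $\Omega=\{f>0\}$ is convex, and

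$$
|\nabla^kf(r)|\le C(1+|r|)^{-n-k},\qquad k=0,\dots,4.\tag{3}
$$

No moments are assumed. Nondegenerate Gaussian, Student and lognormal laws are regular.

Put $H(y,t)=\{r:y\cdot r=t\}$, and let $g(y,t)$ be the density of $y\cdot R$ at $t$. It is positive exactly on the connected open set

$$U=\{(y,t):y\ne0,\ H(y,t)\cap\Omega\neq\emptyset\}.$$

For $(y,t)\in U$, the law of $R$ given $y\cdot R=t$ is the normalized restriction of $f$ to $H(y,t)$. Let $u_\beta(x;y,t)$ be the $\beta$-quantile of $x\cdot R$ under this law. Then

$$\mathrm{CoVaR}^=_{\alpha,\beta}(x\mid y)=-u_\beta(x;y,t),\qquad t=-\mathrm{VaR}_\alpha(y\cdot R).$$

A **nest** is a continuous family of ellipsoids

$$\mathcal E_s=\{r:(r-m_s)^{\mathrm T}\Sigma_s^{-1}(r-m_s)\le1\},\qquad \Sigma_s>0,\quad 0<s<1,$$

such that $\mathcal E_s\subset\operatorname{int}\mathcal E_{s'}$ for $s<s'$ and $\bigcap_s\mathcal E_s$ is a single point. We call $R$ **nested-elliptical** if, for some nest,

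$$
x\cdot R\overset{d}{=}x\cdot m_S+\sqrt{x^{\mathrm T}\Sigma_Sx}\,\cos\Theta\qquad\text{for every }x\in\mathbb R^n.\tag{4}
$$

Here $S$ and $\Theta$ are independent and uniform on $(0,1)$ and $(0,2\pi)$. Elliptical laws correspond to concentric homothetic nests. Given $S=s$, the right side of (4) with $x=y$ has the arcsine density

$$g_s(y,t)=\frac1\pi\big(y^{\mathrm T}\Sigma_sy-(t-y\cdot m_s)^2\big)^{-1/2},$$

read as $0$ where the bracket is not positive.

**Theorem 1.** *For a regular $R$ the following are equivalent.*

1. *For all $y\neq0$ and $\alpha,\beta\in(0,1/2)$, the function $x\mapsto\mathrm{CoVaR}^=_{\alpha,\beta}(x\mid y)$ is convex on $\mathbb R^n$.*
2. *For all $(y,t)\in U$, the conditional median $u_{1/2}(x;y,t)$ is linear in $x$.*
3. *$R$ is nested-elliptical.*
4. *For all $y\ne0$ and $\alpha,\beta\in(0,1/2)$ there are $m\in\mathbb R^n$, $\Sigma>0$, $a\in\mathbb R$ and $b>0$ such that formula (2) holds for every $x$.*

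*In this case the nest is unique and its union is $\Omega$. Moreover, with $t=-\mathrm{VaR}_\alpha(y\cdot R)$,*

$$
\mathrm{CoVaR}^=_{\alpha,\beta}(x\mid y)=\max\{-x\cdot r:\ r\in\mathcal E_s,\ y\cdot r=t\},\tag{5}
$$

*where $s$ is the unique solution of*

$$
\int_s^1g_v(y,t)\,dv=2\beta\,g(y,t).\tag{6}
$$

*Thus (2) holds with $m=m_s$, $\Sigma=\Sigma_s$, $a=(y\cdot m_s-t)/\sqrt{y^{\mathrm T}\Sigma_sy}$ and $b=\sqrt{1-a^2}$.*

Condition 2 allows arbitrary dependence on $t$. It therefore differs from the linearity of regression in the conditioning variable, which characterizes elliptical laws (Eaton, 1986).

The right side of (4) is not linear in $x$, so it is not evident that any non-elliptical vector satisfies (4). In fact, every smoothly expanding nest occurs.

**Theorem 2.** *Let $m(\rho)\in\mathbb R^n$ and $C(\rho)>0$ be $C^\infty$ functions of $\rho\in[0,\infty)$, and put*

$$z(\rho,r)=\rho-(r-m(\rho))^{\mathrm T}C(\rho)^{-1}(r-m(\rho)).$$

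*Suppose that $\partial_\rho z>0$ wherever $z=0$. Then the ellipsoids $\{z(\rho,\cdot)\ge0\}$, $\rho>0$, form, after reparametrization, the nest of a regular nested-elliptical law.*

We return to problem (1). Take $y=e_1$ and the parameters given by Theorem 1. Put $p=m-aq$ and write $b^2(\Sigma-qq^{\mathrm T})=\operatorname{diag}(0,\widehat Q)$, where $\widehat Q>0$. Define

$$\widehat x=(x_i)_{i\ge2},\qquad\widehat\mu=(\mu_i-\mu_1)_{i\ge2},\qquad\widehat p=(p_i-p_1)_{i\ge2},\qquad\widehat E=E-\mu_1,$$

$$\alpha_C=\widehat\mu^{\mathrm T}\widehat Q^{-1}\widehat\mu,\quad\beta_C=\widehat\mu^{\mathrm T}\widehat Q^{-1}\widehat p,\quad\gamma_C=\widehat p^{\mathrm T}\widehat Q^{-1}\widehat p,\quad\Delta=\alpha_C-\alpha_C\gamma_C+\beta_C^2 .$$

**Corollary.** *Let a regular $R$ satisfy condition 1 and have a mean $\mu$ not parallel to $\mathbb 1=(1,\dots,1)^{\mathrm T}$. If $\Delta>0$, problem (1) has the unique solution*

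$$\widehat x=\frac{\widehat E}{\alpha_C}\widehat Q^{-1}\widehat\mu+\frac{|\widehat E|}{\alpha_C\sqrt\Delta}\widehat Q^{-1}(\alpha_C\widehat p-\beta_C\widehat\mu),$$

*with risk $\mathrm{VaR}_\alpha(R_1)+(|\widehat E|\sqrt\Delta-\widehat E\beta_C)/\alpha_C$. If $\Delta=0$ and $\widehat E\ne0$, the infimum is not attained. If $\Delta<0$, it equals $-\infty$.*

So the two-ray solution found by Zalewska holds in every regular market with coherent $\mathrm{CoVaR}^=$.

### 3.1. Example 1

Let $\Sigma>0$, let $G$ be positive semidefinite, and put $P(r)=1+\gamma\cdot r-r^{\mathrm T}Gr$. Consider the density

$$f(r)\propto P(r)^{-n/2}\exp\Big(-\frac{r^{\mathrm T}\Sigma^{-1}r}{2P(r)}\Big)\quad\text{on }\Omega=\{P>0\}.$$

It is Gaussian for $\gamma=0$ and $G=0$. In Section 5.8 we check that it is always regular and nested-elliptical. Its nest consists of the ellipsoids $\{r^{\mathrm T}\Sigma^{-1}r\le\tau P(r)\}$, $\tau>0$. They have shape $(\Sigma^{-1}+\tau G)^{-1}$ and centre $\frac\tau2(\Sigma^{-1}+\tau G)^{-1}\gamma$.

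Take $\gamma=-\mathbb 1$ and $G=I-\mathbb 1\mathbb 1^{\mathrm T}/n$. As $\beta\to0$, the location in (2) moves towards common losses and all correlations in (2) tend to one. Yet $\mathrm{CoVaR}^=$ stays coherent.

### 3.2. Example 2

Take Example 1 in dimension $n+1$ with $\Sigma=I$, $G=0$ and $\gamma=k e_1\ne0$. Then $V=P(R)$ has density proportional to $v^{-1/2}\exp(-(v+v^{-1})/2k^2)$. The last $n$ coordinates are $\sqrt VZ$, with $Z$ standard normal and independent of $V$.

Property (4) is preserved by surjective affine maps. Hence $\mu_0+V\gamma_0+\sqrt V\Sigma_0^{1/2}Z$ is nested-elliptical for all $\mu_0$, $\gamma_0$ and $\Sigma_0>0$. This is a generalized hyperbolic law of index $1/2$, with full support and arbitrary skewness vector.

### 3.3. Example 3

Under limited liability it is natural to have $\Omega=(-1,\infty)^n$, as with lognormal prices. No regular law with this $\Omega$ satisfies condition 1, whatever its copula and margins.

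Indeed, otherwise $\Omega$ would be an increasing union of ellipsoids. Normalize their defining quadratic polynomials and pass to a convergent subsequence. The limit is a nonzero polynomial of degree at most two, nonnegative on $\Omega$ and nonpositive outside it. It vanishes on $n\ge3$ distinct hyperplanes, which is impossible.

## 4. Risk measured by $\mathrm{CoVaR}^{\le}$

Let $\mathrm{CoVaR}^\le_{\alpha,\beta}(x\mid y)$ be $\mathrm{VaR}_\beta$ of $x\cdot R$ given $y\cdot R\le-\mathrm{VaR}_\alpha(y\cdot R)$. Mainik and Schaanning (2014) showed that this version responds better to dependence. It has no corresponding class of coherent models, even for one stress portfolio and one level $\beta$.

**Theorem 3.** *Let $R$ be regular, with $|\nabla^kf(r)|\le C(1+|r|)^{-n-3-k}$ for $k=0,1$. For every $y\ne0$ and $\beta\in(0,1)$ there are arbitrarily small $\alpha>0$ such that $x\mapsto\mathrm{CoVaR}^\le_{\alpha,\beta}(x\mid y)$ is not convex.*

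The violation we find lies near the short position $-y$. The theorem makes no claim about long-only portfolios.

## 5. Appendix: proofs & auxiliary results

### 5.1. Identities valid for every regular law

For linearly independent $x,y$ define the following functions of $(x,u;y,t)$:

$$F=\int\mathbf 1_{\{x\cdot r\le u\}}\,\delta(y\cdot r-t)f(r)\,dr,\qquad(\varphi,\psi)=\int(1,r)\,\delta(x\cdot r-u)\,\delta(y\cdot r-t)f(r)\,dr.$$

Thus $F/g$ is the conditional distribution function and $\varphi$ is the joint density of $(x\cdot R,y\cdot R)$.

Locally in the parameters, the domains of integration are smoothly varying affine images of a fixed half-space of $\mathbb R^{n-1}$ and of $\mathbb R^{n-2}$. By (3), the parameter derivatives of the integrands up to order four are $O(|r|^{-n})$ and $O(|r|^{1-n})$, respectively. Hence $F,\varphi,\psi$ and $g$ are $C^4$. Differentiating the mass of a moving half-space gives

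$$\partial_uF=\varphi,\qquad\nabla_xF=-\psi.\tag{7}$$

We have $\varphi>0$ exactly when $H(x,u)\cap H(y,t)$ meets $\Omega$. In that case the barycentre $M=\psi/\varphi$ lies in $\Omega$.

The functions $\varphi,\psi,M$ are symmetric in the pairs $(x,u)$ and $(y,t)$. Comparing mixed derivatives in (7), and in its version with the pairs exchanged, gives

$$\nabla_x\varphi=-\partial_u\psi,\qquad \nabla_y\varphi=-\partial_t\psi,\qquad \partial_{y_i}\psi_j=\partial_{y_j}\psi_i.$$

With $\mathcal X_i=\partial_{x_i}+M_i\partial_u$ and $\mathcal Y_i=\partial_{y_i}+M_i\partial_t$, these become

$$\mathcal X_i\log\varphi=-\partial_uM_i,\qquad\mathcal Y_i\log\varphi=-\partial_tM_i,\qquad\mathcal Y_iM_j=\mathcal Y_jM_i.\tag{8}$$

Since $\Omega$ is convex, $\varphi>0$ wherever $0<F<g$. By the implicit function theorem, $u_\beta$ is $C^4$ for $x\notin\mathbb Ry$, and

$$\nabla_xu_\beta=M(x,u_\beta;y,t).\tag{9}$$

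This is Dupin's classical relation; cf. Nagy et al. (2019) and Gouriéroux et al. (2000).

### 5.2. A lemma about a certain bilinear form

Write $B[x]=x^{\mathrm T}Bx$.

**Lemma 1.** *Let $y\ne0$, and let $B$ be a matrix with $By=B^{\mathrm T}y=0$. Let $w>0$ be $C^1$ on $\mathbb R^n\setminus\mathbb Ry$ and positively homogeneous of degree $-1$. Suppose that $x\mapsto w(x)Bx$ has a symmetric Jacobian. Then $B$ is symmetric, and either $B=0$ or $w(x)^2B[x]$ is a nonzero constant.*

*Proof.* The field $wBx$ is homogeneous of degree zero. Euler's identity and the symmetry of the Jacobian give

$$\nabla(wB[x])=wBx.\tag{10}$$

If $B[x]\equiv0$, it follows that $B=0$. Otherwise choose $v$ with $B[v]\ne0$.

Suppose that $B[x_0]=0$ for some $x_0\notin\mathbb Ry$. Then (10) gives $B^{\mathrm T}x_0=0$. Also $v\notin\operatorname{span}(x_0,y)$, so the line $x_0+\tau v$ avoids $\mathbb Ry$. On this line $B[x]=\tau\ell(\tau)$, where $\ell(\tau)=v^{\mathrm T}B(x_0+\tau v)$. By (10), $(\tau w\ell)'=w\ell$, so $w\ell$ is constant. This is impossible, since $w>0$ and $\ell$ is affine and nonconstant.

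Thus $B[x]$ has constant sign on the connected set $\mathbb R^n\setminus\mathbb Ry$, and (10) yields

$$\nabla\log\big(w^2|B[x]|\big)=(B-B^{\mathrm T})x/B[x].$$

Integrate along the loop $x(\theta)=x_1\cos\theta+x_2\sin\theta$, with $x_1,x_2,y$ linearly independent:

$$0=x_2^{\mathrm T}(B-B^{\mathrm T})x_1\int_0^{2\pi}\frac{d\theta}{B[x(\theta)]}.$$

Hence $B=B^{\mathrm T}$ and $w^2B[x]$ is constant. ∎

### 5.3. Linear medians produce quadrics

In this subsection and the next we assume condition 2 and write $u_{1/2}(x;y,t)=x\cdot c(y,t)$. The map $c$ is $C^4$ on $U$. It satisfies $y\cdot c=t$ and $c(\lambda y,\lambda t)=c(y,t)$ for $\lambda\ne0$. By (9),

$$M(x,x\cdot c;y,t)=c.\tag{11}$$

In particular $c\in\Omega$. Put

$$w=\varphi(x,x\cdot c;y,t),\qquad D_i=\partial_{y_i}+c_i\partial_t,\qquad B_{ij}=D_ic_j.$$

Applying $D_i$ to $y\cdot c=t$ gives $By=0$, and homogeneity gives $B^{\mathrm T}y=0$.

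Below, derivatives of $\varphi$ and $M$ are evaluated at $u=x\cdot c$. The first identity in (8) reads $\partial_uM=-\nabla_x\log w$. Applying $D_i$ and $\partial_t$ to (11) therefore gives

$$\mathcal Y_iM_j=B_{ij}+(Bx)_i\,\partial_{x_j}\log w=w^{-1}\partial_{x_j}\big(w(Bx)_i\big),$$

$$\partial_tM=\partial_tc+(x\cdot\partial_tc)\,\nabla_x\log w.$$

By the third identity in (8), Lemma 1 applies. So $B$ is symmetric. Where $B\ne0$, it is definite modulo $y$, and $\kappa=w^2|B[x]|>0$ does not depend on $x$.

Write $D_v=\sum v_iD_i$. The second identity in (8) gives

$$D_v\log w=-v\cdot\partial_tM+(v^{\mathrm T}Bx)\,\partial_u\log\varphi.$$

Where $B\neq0$ we have $\nabla_x\log w=-Bx/B[x]$, and so

$$D_v\log w=-v\cdot\partial_tc\qquad\text{whenever }v^{\mathrm T}Bx=0.\tag{12}$$

Symmetry of $B$ is the Frobenius integrability condition for the system

$$\nabla h(y)=c(y,h(y)).\tag{13}$$

Thus a unique local solution passes through each $(y_0,t_0)\in U$, and its Hessian is $B$. The solution is $C^4$ jointly in $y$ and $t_0$. The function $J=\partial h/\partial t_0$ is positive and satisfies $\nabla\log J=\partial_tc$.

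**Lemma 2.** *If $B(y_0,t_0)\ne0$, then $h$ is real-analytic near $y_0$. There $\nabla h$ parametrizes an open piece of an ellipsoid, of an elliptic paraboloid, or of one sheet of a two-sheeted hyperboloid. The tangent hyperplane at $\nabla h(y)$ is $H(y,h(y))$.*

*Proof.* Along the solution put $\sigma=(\kappa J^2)^{-1}$. This is a positive $C^3$ function of $y$, and $D_v$ becomes the ordinary directional derivative. Let subscripts on $h$ and $\sigma$ denote partial derivatives, and consider the symmetric tensor

$$T_{ijk}=\sigma h_{ijk}+\sigma_ih_{jk}+\sigma_jh_{ik}+\sigma_kh_{ij}.$$

We have $\sigma|B[x]|=(wJ)^{-2}$. So (12) says that $T(v,x,x)=0$ whenever $x\notin\mathbb Ry$ and $v^{\mathrm T}Bx=0$.

The cubic $T(x,x,x)$ is therefore constant on $\{|B[x]|=1\}\cong S^{n-2}\times\mathbb R$, which is connected because $n\ge3$. The cubic is odd, so it vanishes. Thus

$$T_{ijk}=0.\tag{14}$$

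What follows is a form of the Maschke–Pick–Berwald argument from affine differential geometry (see Nomizu and Sasaki, 1994). The equation $\partial_lT_{ijk}-\partial_kT_{ijl}=0$ reads

$$\sigma_{il}h_{jk}+\sigma_{jl}h_{ik}-\sigma_{ik}h_{jl}-\sigma_{jk}h_{il}=0.$$

Contracting with $x_ix_j$ shows that $(\nabla^2\sigma)x$ and $(\nabla^2h)x$ are parallel for every $x$. Since $\nabla^2h$ has rank $n-1\ge2$, we get $\nabla^2\sigma=\lambda\nabla^2h$ for a scalar $C^1$ function $\lambda$. Symmetry of third derivatives gives $\lambda_kh_{ij}=\lambda_jh_{ik}$, and the same rank condition makes $\lambda$ constant.

We have $y\cdot\nabla h=h$, and contracting (14) with $y$ gives $y\cdot\nabla\sigma=\sigma$. Hence $\sigma-\lambda h$ is linear. There are two cases.

- If $\lambda\ne0$, then $(\sigma^2)_{ijk}=2\lambda T_{ijk}=0$. So $h=m\cdot y\pm\sqrt{y^{\mathrm T}\Sigma y}$ for some $m$ and symmetric $\Sigma$. Since $\nabla^2h$ is definite modulo $y$, the signature of $\Sigma$ is $(n,0)$ or $(1,n-1)$. The gradient lies on $(r-m)^{\mathrm T}\Sigma^{-1}(r-m)=1$.
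- If $\lambda=0$, then $\sigma$ is linear and $(\sigma h)_{ijk}=T_{ijk}=0$. In linear coordinates $y=(y',y_n)$ with $\sigma=y_n$, we get $h=m\cdot y+y'^{\mathrm T}Ay'/(2y_n)$ with $A$ definite. The gradient lies on an elliptic paraboloid.

In both cases the range of $\nabla^2h$ is $y^\perp$, which gives the remaining assertions. ∎

### 5.4. The quadrics are nested ellipsoids

**Lemma 3.** *The surface $\Gamma$ of Lemma 2 is an ellipsoid contained in $\Omega$. If $m,\Sigma$ are its parameters, both functions $h^\pm(y)=m\cdot y\pm\sqrt{y^{\mathrm T}\Sigma y}$ solve (13) on all of $\mathbb R^n\setminus\{0\}$.*

*Proof.* The surface $\Gamma$ bounds a closed strictly convex set $K$ that contains no line. Put $p_0=c(y_0,t_0)$, and choose a smooth nonvanishing normal field $\nu$ on $\Gamma$ with $\nu(p_0)=y_0$.

The positive multiples of the normals form an open cone. On it define $h_\Gamma(\lambda\nu(p))=\lambda\nu(p)\cdot p$. This function is analytic, has nowhere vanishing Hessian, and satisfies $\nabla h_\Gamma(\nu(p))=p$. Call $p$ *good* if $h_\Gamma$ solves (13) near $\nu(p)$. The good points form an open set containing $p_0$.

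*Step 1.* Let $p(\tau)$ be a smooth path in $\Gamma$ that is good for $\tau<\tau_*$, with $p(\tau_*)\in\Omega$. We claim that $p(\tau_*)$ is good.

Its tangent hyperplane belongs to $U$, and $B\ne0$ there by continuity. By Lemma 2, the local solution through this hyperplane is analytic. By uniqueness for ordinary differential equations, this solution agrees with $h_\Gamma$ along $\nu(p(\tau))$ for $\tau$ just below $\tau_*$. By uniqueness for (13), it then agrees with $h_\Gamma$ near those points. Analyticity proves the claim.

*Step 2.* Let $H_1=H(y_1,t_1)$ contain $p_0$ and meet $\operatorname{int}K$. It is transversal to $\Gamma$. The section $\Gamma\cap H_1$ is connected, since it bounds a convex set of dimension $n-1\ge2$ that contains no line.

Take a smooth path $p(\tau)$ in this section starting at $p_0$, and put $x=\nu(p)$ and $u=x\cdot p$. As long as $p$ is good, $c(x,u)=p$. Then (11), with the pairs exchanged, gives $M(x,u;y_1,t_1)=p$. By (7),

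$$\frac{d}{d\tau}F(x,u;y_1,t_1)=\varphi\,(\dot u-p\cdot\dot x)=\varphi\;x\cdot\dot p=0.$$

So $u=u_\beta(x;y_1,t_1)$ for a fixed $\beta\in(0,1)$, determined by $p_0$ and $H_1$. By (9), $p=\nabla_xu_\beta(x;y_1,t_1)$.

This gradient depends only on the direction of $x$ modulo $y_1$. Its range is therefore a compact subset of $\Omega$. By Step 1 the path remains good. Thus the whole section $\Gamma\cap H_1$ is good and bounded.

*Step 3.* By strict convexity, every point of $\Gamma$ lies in such a section. If $K$ were unbounded, it would contain a ray from $p_0$, and a hyperplane containing that ray would give an unbounded section. So $\Gamma$ is an ellipsoid consisting of good points.

Finally, if $h$ solves (13), so does $-h(-y)$. This gives both signs. ∎

**Lemma 4.** *The solid ellipsoids of Lemma 3 form a strictly nested one-parameter family which shrinks to a point $p_*$ and exhausts $\Omega$. Their support functions $h_\rho(y)$ can be parametrized so that they are $C^4$ in $(\rho,y)$, with $\partial_\rho h_\rho>0$.*

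*Proof.* Suppose $B(y_0,t_0)=0$. The local solution through this point has identically zero Hessian. Otherwise it would coincide with some $h^\pm$, whose Hessian never vanishes. So it equals $p\cdot y$ for some $p\in\Omega$.

The set of $y\neq0$ near which $p\cdot y$ solves (13) is open. It is also closed, because at a limit point $c=p$ and $B=0$, so the same argument applies there. Hence $c(y,p\cdot y)=p$ for all $y\ne0$.

Two such points $p,p'$ coincide, as we see by taking $y\perp p-p'$. At least one exists. Otherwise the trace of $B$ would have constant sign on $U$, whereas the Hessians of $h^+$ and $h^-$ have opposite signs. Call this point $p_*$.

We conclude that $U$ is the disjoint union of the graphs of global solutions, namely $p_*\cdot y$ and the functions $h^\pm$. Distinct solutions never meet, so they are strictly ordered. Those above $p_*\cdot y$ are exactly the support functions $h^+$, because $h^+(y)+h^+(-y)>0>h^-(y)+h^-(-y)$.

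Parametrize the support functions by their value $\rho$ at one fixed vector. Dependence on initial data gives the smoothness and $\partial_\rho h_\rho>0$. For each $y$, the value $h_\rho(y)$ increases from $p_*\cdot y$ to $\sup_{r\in\Omega}y\cdot r$. This proves the lemma. ∎

### 5.5. Proof of the main theorem

The implication **4 ⇒ 1** is clear.

**1 ⇒ 2.** Let $t$ be below the median of $y\cdot R$. Letting $\beta\uparrow1/2$ shows that $-u_{1/2}(\cdot\,;y,t)$ is convex. It is also odd, hence linear. Replacing $(y,t)$ by $(-y,-t)$ covers $t$ above the median, and continuity covers the median itself.

**2 ⇒ 3.** Use the family of Lemma 4, with parameters $m_\rho,\Sigma_\rho$ and $J=\partial_\rho h_\rho$. On each solution this $J$ differs locally from the earlier one by a constant factor, so (14) still holds.

Equation (14) determines $\nabla\log\sigma$, as we see by evaluating it on $(x,x,x)$. It is also satisfied by $\sqrt{y^{\mathrm T}\Sigma_\rho y}$ in place of $\sigma$. Hence

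$$\kappa J^2=N(\rho)^2\,(y^{\mathrm T}\Sigma_\rho y)^{-1/2}\tag{15}$$

for a positive continuous function $N$ of $\rho$ alone.

Fix linearly independent $x_1,x_2$ and put

$$\Pi r=(x_1\cdot r,\,x_2\cdot r),\qquad A=(\Pi\Sigma_\rho\Pi^{\mathrm T})^{1/2},\qquad e(\theta)=(\cos\theta,\sin\theta).$$

Let $y=x_1\cos\theta+x_2\sin\theta$, $x=dy/d\theta$ and $\eta=h_\rho(y)$. The boundaries of the projected ellipsoids fill $\Pi\Omega\setminus\{\Pi p_*\}$. So

$$(\rho,\theta)\mapsto\Pi\nabla h_\rho(y)=\eta\, e+\eta_\theta\, e'$$

is a bijection onto that set. Its Jacobian is $\eta_\rho(\eta+\eta_{\theta\theta})=JB[x]$, and the density of $\Pi R$ at the image point is $w$.

Moreover, $y^{\mathrm T}\Sigma_\rho y=|Ae|^2$ and $B[x]=(\det A)^2/|Ae|^3$. By (15), the density of $\Pi R$ in the coordinates $(\rho,\theta)$ is

$$wJB[x]=\sqrt{\kappa J^2B[x]}=N(\rho)\frac{\det A}{|Ae|^2}.$$

Define $\Theta$ by $e(\Theta)=Ae/|Ae|$. The image point is then $\Pi m_\rho+Ae(\Theta)$, and $d\Theta/d\theta=\det A/|Ae|^2$.

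In the coordinates $(\rho,\Theta)$ the density is therefore $N(\rho)$. It depends neither on $\Theta$ nor on $x_1,x_2$. Reparametrize by $s=2\pi\int^\rho N\in(0,1)$ and take the first coordinate of $\Pi R$. This gives (4).

**3 ⇒ 4, with (5) and (6).** For $x\in\mathbb Ry$ both sides of (5) equal $-x\cdot r$ for any $r\in H(y,t)$. So let $x,y$ be linearly independent, and put $\Pi r=(x\cdot r,y\cdot r)$. By (4) and the Cramér–Wold theorem,

$$\Pi R\overset d=\Pi m_S+(\Pi\Sigma_S\Pi^{\mathrm T})^{1/2}e(\Theta).\tag{16}$$

Let $I_s$ be the open interval $\{y\cdot r:r\in\operatorname{int}\mathcal E_s\}$. For $t\in I_s$, let $[l_s(t),l_s^+(t)]$ be the range of $x\cdot r$ on $\mathcal E_s\cap H(y,t)$.

In (16), given $S=v$ and second coordinate $t$, the first coordinate equals $l_v(t)$ or $l_v^+(t)$, each with probability $1/2$. If $v>s$, exactly one of these values lies below $l_s(t)$. If $v<s$, neither does. Thus

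$$F(x,l_s(t);y,t)=\frac12\int_s^1g_v(y,t)\,dv\tag{17}$$

for almost every $t\in I_s$. Both sides are continuous on $I_s$, the right one because $g_v\le g_s$ there for $v\ge s$. So (17) holds for every $t\in I_s$. Replacing $x$ by $-x$ gives the same mass above $l_s^+(t)$.

Now fix $(y,t)\in U$. Since $y\cdot R\in\bigcup_sI_s$ almost surely and $g>0$ near $t$, we have $t\in I_s$ for some $s$. Let $s_0$ be the infimum of these $s$.

As $s\downarrow s_0$, the sections $\mathcal E_s\cap H(y,t)$ shrink to one point. It is a point of tangency if $s_0>0$, and the common point of the nest if $s_0=0$. The conditional law of $x\cdot R$ has no atoms, so the two equal tails exhaust it in the limit.

Hence the right side of (17) decreases strictly and continuously from $g/2$ to $0$ on $(s_0,1)$. It is constant for $s\le s_0$. So (6) has a unique solution, and for it $u_\beta=l_s(t)$. This is (5). Substituting $r=m_s+\Sigma_s^{1/2}\xi$ with $|\xi|\le1$ turns (5) into (2), with the stated parameters.

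**Uniqueness.** The limit $\beta\uparrow1/2$ above shows that, on a tangent hyperplane of $\mathcal E_s$, the point $c$ is the point of contact. So the support function of $\mathcal E_s$ solves (13), and $\mathcal E_s$ belongs to the family of Lemma 4. The relation $s=\mathbb P(\Pi R\in\Pi\mathcal E_s)$, which follows from (16), determines which member it is. Thus the nest is the one constructed above, and its union is $\Omega$. ∎

**Proof of the Corollary.** The calculation is that of Zalewska (2017). Since $p_1=-\mathrm{VaR}_\alpha(R_1)$, the objective is

$$\mathrm{VaR}_\alpha(R_1)-\widehat x\cdot\widehat p+|\widehat Q^{1/2}\widehat x|.$$

Feasible points have the form $\widehat Q^{1/2}\widehat x=(\widehat E/\alpha_C)\widehat Q^{-1/2}\widehat\mu+\xi$ with $\xi\perp\widehat Q^{-1/2}\widehat\mu$. Put $v=\widehat Q^{-1/2}(\widehat p-\beta_C\widehat\mu/\alpha_C)$. This vector lies in the same orthogonal complement, and $|v|^2=1-\Delta/\alpha_C$. The objective becomes

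$$\mathrm{VaR}_\alpha(R_1)-\widehat E\beta_C/\alpha_C-\xi\cdot v+\sqrt{\widehat E^2/\alpha_C+|\xi|^2}.$$

For $|v|<1$ its unique minimizer is $\xi=|\widehat E|v/\sqrt\Delta$. The other two cases follow by letting $\xi$ tend to infinity along $v$. ∎

### 5.6. Proof of Theorem 2

For each integer $j\ge1$ we construct two functions. The first is a smooth $f_j\ge0$, positive exactly on $\{z(j,\cdot)>0\}$. The second is a continuous $a_j\ge0$ on $[0,\infty)$, positive exactly on $[0,j)$. They will satisfy

$$\int e^{ix\cdot r}f_j(r)\,dr=\int_0^\infty\mathbb E\exp\Big(ix\cdot m(\rho)+i\sqrt{\rho\,x^{\mathrm T}C(\rho)x}\,\cos\Theta\Big)\,a_j(\rho)\,d\rho.\tag{18}$$

This suffices. If $\varepsilon_j>0$ decrease fast enough, $\sum\varepsilon_jf_j$ is a Schwartz function, positive exactly on the union of the ellipsoids. After normalization, $\sum\varepsilon_ja_j$ is a positive probability density on $(0,\infty)$, and its distribution function gives the parameter $s$ in (4).

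*Let $n=2d$.* For $\rho>0$ consider the compactly supported distribution

$$T_\rho=\pi^{-d}(\det C(\rho))^{-1/2}\,\delta^{(d-1)}(z(\rho,\cdot)).$$

Related distributions, whose Radon transforms are carried by the tangent hyperplanes of an ellipsoid, appear in Boman (2019).

For $k\ge1$ we have $\int_{\mathbb R^2}\delta^{(k)}(v-|\xi|^2)\,d\xi=\pi\delta^{(k-1)}(v)$. Hence, in the coordinates $C(\rho)^{-1/2}(r-m(\rho))$, every orthogonal projection of $T_\rho$ to a plane is the uniform probability on the circle of radius $\sqrt\rho$. So the Fourier transform of $T_\rho$ is the expectation in (18).

On the union of the ellipsoids, $z(\cdot,r)$ has a unique zero $\rho(r)$, which is smooth in $r$. Let $a$ be smooth and compactly supported in $(0,\infty)$. Changing the variable from $\rho$ to $z$ shows that $\int T_\rho\,a(\rho)\,d\rho$ is the smooth function

$$f_a(r)=\pi^{-d}\Big(-\frac1{\partial_\rho z}\,\partial_\rho\Big)^{d-1}\frac{a(\rho)}{\partial_\rho z\,\sqrt{\det C(\rho)}}\ \Bigg|_{\rho=\rho(r)},$$

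extended by zero. Thus (18) holds for the pair $f_a,a$.

It remains true for smooth $a$ compactly supported in $[0,\infty)$. Indeed, cutting $a$ off on $[0,\varepsilon]$ changes $f_a$ by $O(\varepsilon^{1-d})$ on a set of volume $O(\varepsilon^d)$, and changes the right side of (18) by $O(\varepsilon)$.

We can write $f_a=\sum_{k<d}\omega_k(r)(-1)^ka^{(k)}(\rho(r))$, where the $\omega_k$ are smooth and independent of $a$, and $\omega_{d-1}>0$. Take $a_j=\exp(-K/(j-\rho))$ for $\rho<j$, and $a_j=0$ otherwise. Uniformly on $[0,j)$,

$$(-1)^ka_j^{(k)}=a_j\,\big(K/(j-\rho)^2\big)^k\,\big(1+O(1/K)\big).$$

For large $K$ the term $k=d-1$ dominates, because the $j$-th ellipsoid is compact. So $f_j=f_{a_j}$ is positive in its interior.

*Let $n$ be odd.* Add one coordinate and put $\tilde z=z-e^{-L\rho}r_{n+1}^2$. On $\{\tilde z=0\}$ we have $z\ge0$ and $\partial_\rho\tilde z=\partial_\rho z+Lz$. By compactness, this is positive for $\rho\le j+1$ when $L$ is large. Only these $\rho$ are needed to construct $f_j$. Construct it in dimension $n+1$ and integrate out the last coordinate. ∎

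### 5.7. Proof of Theorem 3

Put $Y=y\cdot R$ and $Z=v\cdot R$ with $v\notin\mathbb Ry$. Let $\varphi(\zeta,u)$ be the density of $(Z,Y)$. It decays with exponent $5$, and its gradient with exponent $6$. So the functions $\mu_k(u)=\int\zeta^k\varphi(\zeta,u)\,d\zeta$, $k=0,1,2$, are $C^1$, and $\mathbb EZ^2<\infty$.

On the interval $\{\mu_0>0\}$ put $V=\mu_2-\mu_1^2/\mu_0$. Then $0<V\le\mu_2$, and $\mu_2\to0$ at the left end of the interval. Hence $V'(u_0)>0$ at points $u_0$ with $\mathbb P(Y\le u_0)$ arbitrarily small. Take such a point and set $\alpha=\mathbb P(Y\le u_0)/(1-\beta)$. Then $t=-\mathrm{VaR}_\alpha(Y)>u_0$.

Let $u(\varepsilon)$ be the quantile of $Y+\varepsilon Z$ of order $\alpha(1-\beta)$. The function $\mathbb P(Y+\varepsilon Z\le u)$ is $C^2$ in $(\varepsilon,u)$. Differentiating implicitly, as in Gouriéroux et al. (2000), we get

$$u'(0)=\frac{\mu_1}{\mu_0},\qquad u''(0)=-\frac{\mu_2'-2\mu_1'u'(0)+\mu_0'u'(0)^2}{\mu_0}=-\frac{V'(u_0)}{\mu_0(u_0)}<0.$$

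Uniformly for $u$ near $u_0$,

$$\mathbb P(Y+\varepsilon Z\le u,\ Y>t)\le\mathbb P(|\varepsilon Z|\ge t-u)=o(\varepsilon^2).$$

Hence $\mathrm{CoVaR}^\le_{\alpha,\beta}(-y-\varepsilon v\mid y)=u(\varepsilon)+o(\varepsilon^2)$. Its second symmetric difference at $0$ is negative for small $\varepsilon$. ∎

### 5.8. Additional remarks

*Verification of Example 1.* Put $Q(r)=r^{\mathrm T}\Sigma^{-1}r$. In $\Omega$, away from the origin, $Q/P\ge\varepsilon(|r|+1/P)$ for some $\varepsilon>0$. So $f$ is regular, and on each hyperplane $H$ meeting $\Omega$ the ratio $Q/P$ attains its minimum $\tau$ at some $c\in\Omega$.

On $H$, the polynomial $Q-\tau P$ is then a quadratic form $Q_0(r-c)$. For a direction $\theta$ parallel to $H$, write $P(c+\rho\theta)=P_0+P_1\rho-P_2\rho^2$, where $P_0>0$ and $P_2\ge0$. Put $W(v)=P_0v^2+P_1v-P_2$. The substitution $v=1/\rho$ gives

$$\int_0^\infty f(c+\rho\theta)\rho^{n-2}d\rho=\text{const}\cdot e^{-\tau/2}\int_{\{v>0,\ W>0\}}W^{-n/2}e^{-Q_0(\theta)/2W}\,dv.$$

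The opposite ray gives the same integral over $\{v<0,\ W>0\}$. Since $W(0)\le0$, these two domains are the components of $\{W>0\}$. Reflection in the vertex of $W$ exchanges them.

So opposite rays carry equal mass, and the conditional median is $x\cdot c$. This is condition 2. Since $c$ is the point where $H$ touches $\{Q\le\tau P\}$, these ellipsoids form the nest.

*The dimension.* For $n=2$ every conditional law lies on a line, and condition 1 always holds. The assumption $n\ge3$ is therefore necessary.

*The levels.* The proof uses convexity only along a sequence $\beta\uparrow1/2$. Such levels cannot be dispensed with: convexity for $\beta\le\beta_0<1/2$ does not imply condition 2.

To see this, add $\varepsilon\,\partial_2\chi$ to the standard normal density. Here $\chi\ge0$ is smooth, supported within distance $1/2$ of $e_1$, and $\chi(e_1)>0$. On $H(e_n,0)$ the median of $x\cdot R$ is zero for all $x$ near $e_1$, but not for $x=e_2$. So condition 2 fails.

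For convexity it is enough to consider $|y|=1$, $|t|\le2$ and $x\perp y$. For unit $x$ and $u\le-2$, the function $F$ is unperturbed and independent of $x$. For small $\varepsilon$ and $\beta\le\beta_0$, there are thus two possibilities on the unit sphere of $y^\perp$. Either $u_\beta$ is a negative constant, or it takes values in $[-2,\Phi^{-1}(\beta_0)/2]$. In the second case the implicit function theorem shows that its first two derivatives along the sphere are $O(\varepsilon)$, uniformly in $y,t,\beta$. In both cases the homogeneous extension of $-u_\beta$ is convex for small $\varepsilon$.

## 6. Future research

Several questions remain. Does Theorem 1 hold for every absolutely continuous law? If two portfolios may also be stressed simultaneously and $n\ge4$, does coherence under both kinds of stress leave only elliptical laws? Finally, formulae (5) and (6) reduce all stress tests in a coherent market to a single nest. How accurately can that nest be estimated from data?

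## References

Adrian, T., Brunnermeier, M. K. (2016). CoVaR. *American Economic Review* 106, 1705–1741.

Artzner, P., Delbaen, F., Eber, J.-M., Heath, D. (1999). Coherent measures of risk. *Mathematical Finance* 9, 203–228.

Bobkov, S. G. (2010). Convex bodies and norms associated to convex measures. *Probability Theory and Related Fields* 147, 303–332.

Boman, J. (2019). A hypersurface containing the support of a Radon transform must be an ellipsoid. I. arXiv:1910.01725.

Chen, Y., Lin, L., Wang, R. (2026). Universal Value-at-Risk superadditivity. arXiv:2606.22884.

Eaton, M. L. (1986). A characterization of spherical distributions. *Journal of Multivariate Analysis* 20, 272–276.

Embrechts, P., McNeil, A., Straumann, D. (2002). Correlation and dependence in risk management: properties and pitfalls. In *Risk Management: Value at Risk and Beyond*, Cambridge University Press, 176–223.

Giorgi, E., McNeil, A. J. (2014). On the computation of multivariate scenario sets for the skew-t and generalized hyperbolic families. arXiv:1402.0686.

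Gouriéroux, C., Laurent, J.-P., Scaillet, O. (2000). Sensitivity analysis of values at risk. *Journal of Empirical Finance* 7, 225–245.

Ibragimov, R. (2009). Portfolio diversification and value at risk under thick-tailedness. *Quantitative Finance* 9, 565–580.

Imamura, Y., Kato, T. (2026). A note on subadditivity of value at risks (VaRs): a new connection to comonotonicity. *Journal of Applied Probability*.

Mainik, G., Schaanning, E. (2014). On dependence consistency of CoVaR and some other systemic risk measures. *Statistics & Risk Modeling* 31, 49–77.

Markowitz, H. (1952). Portfolio selection. *Journal of Finance* 7, 77–91.

Nagy, S., Schütt, C., Werner, E. M. (2019). Halfspace depth and floating body. *Statistics Surveys* 13, 52–118.

Nomizu, K., Sasaki, T. (1994). *Affine Differential Geometry*. Cambridge University Press.

Zalewska, A. P. (2017). CoVaR-based portfolio selection. arXiv:1703.01465.

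Zalewska, A. (2018). On peculiarities of CoVaR-based portfolio selection. *Applicationes Mathematicae* 45, 181–197.
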